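# On the solvability of the complex complementarity problem over all sectors

Claude

*Autonomous unpublished manuscript*

Consider the problem of finding $z$ with

$$Mz+q\in S^*,\qquad z\in S,\qquad \operatorname{Re} z^H(Mz+q)=0 .$$

We ask which matrices $M\in\mathbb C^{p\times p}$ admit a solution for every $q$ and every product $S$ of closed convex cones in $\mathbb C$. In real space the corresponding matrices are those with positive principal minors.

We show that in complex space, for large $p$, no finite list of simultaneous polynomial inequalities describes these matrices. Every compact semialgebraic subset of a cube is the set on which solvability fails in some affine family of real matrices. Recognizing the matrices is complete for the universal theory of the reals, even when $M$ is real and positive semi-definite. It follows that comparing the complex structured singular value with $1$, known to be NP-hard, is complete for the existential theory of the reals.

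## Introduction

McCallum [11] posed the linear complementarity problem in complex space, with each variable confined to a sector. Mond [13] proved, for arbitrary polyhedral cones, that a solution always exists if $M$ is positive definite. He also proved that feasibility suffices if $M$ is positive semi-definite. For sectors these hypotheses are not necessary, and one would like the exact condition.

In real space the exact condition is classical. Samelson, Thrall and Wesler [15] showed that there is one solution for each $q$ precisely when all principal minors of $M$ are positive. Coxson [5] showed that testing this is co-NP-complete.

We prove that complex space has no comparable criterion when the sectors are allowed to vary.

* Along affine families of real matrices, the solvability condition can follow the sign of any continuous semialgebraic function on a cube (Theorem 2).
* For a single positive semi-definite matrix, the products of rays on which solvability fails can form any compact real algebraic set, up to a circle factor and finitely many copies (Theorem 3).
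* Deciding solvability for all sectors is $\forall\mathbb R$-complete. Deciding whether an affine family contains a matrix with this property is $\exists\forall\mathbb R$-complete (Theorem 4).
* Along a complex line of rank-one perturbations of a Hermitian positive definite matrix, the set of failures can approximate any continuum that contains $\infty$ and avoids $0$ (Theorem 5).

The closest earlier work concerns Doyle's structured singular value $\mu$ [6], which is related to our question by a Cayley transform. Braatz, Young, Doyle and Morari [3] proved NP-hardness for real and mixed perturbations. Toker and Özbay [18] did so for purely complex ones; see also the recent survey [14, §6.6]. Treil [19] showed that the usual test by diagonal scaling can err by an unbounded factor. As far as we know, the exact complexity class had not been determined.

Our encoding of arithmetic by plane vectors is in the tradition of von Staudt and Mnëv [12]. Repeated squaring is a standard means of passing to strict inequalities [16]. The hardness results concern exact decision, not approximation, and they say nothing about the cost of computing a solution for a given cone.

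## Notation and statement of problem

For $a,b\in\mathbb C$ write $a\cdot b=\operatorname{Re}\bar ab$. The polar of a cone $S\subset\mathbb C^p$ is
$$S^*=\{w:\operatorname{Re}z^Hw\ge0\text{ for all }z\in S\}.$$
As in [13], $M$ is positive semi-definite if $\operatorname{Re}z^HMz\ge 0$ for all $z$. It need not be Hermitian.

**PROBLEM (CCP).** Find $z\in\mathbb C^p$ such that

$$Mz+q\in S^*,\qquad z\in S, \tag{1}$$

$$\operatorname{Re} z^H(Mz+q)=0. \tag{2}$$

The problem is *feasible* if (1) has a solution. A *sector product* is a cone $S_1\times\dots\times S_p$ in which each $S_k$ is a closed convex cone in $\mathbb C$. It is a *ray product* if each $S_k$ is a ray. The ray products form a torus of dimension $p$.

Put

$$h_k(z)=z_k\cdot(Mz)_k .$$

A *witness* for $M$ is a vector $z\neq0$ with $h_k(z)\le0$ for all $k$. It is *strict* if $h_k(z)<0$ for all $k$. We call $M$ a *complex P-matrix* if it has no witness.

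A *real P-matrix* is a real matrix with positive principal minors. Equivalently, it is a real matrix with no real witness [8].

The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the truth of an existential sentence over the real numbers. It contains NP, and the inclusion is believed to be strict. The classes $\forall\mathbb R$ and $\exists\forall\mathbb R$ are defined in the same way from the indicated quantifiers.

We shall use these known results.

**(A)** [13, Corollary and Theorem 5] For polyhedral $S$, (1) is feasible if and only if no $v\in S$ satisfies $-M^Hv\in S^*$ and $\operatorname{Re}q^Hv<0$. If $M$ is positive semi-definite, feasibility implies solvability.

**(B)** [2, §§2.6, 2.7] A closed semialgebraic set is a finite union of sets defined by simultaneous weak polynomial inequalities. If $f,g$ are continuous semialgebraic functions on a compact semialgebraic set, and $g$ vanishes wherever $f$ does, then $|g|^k\le c|f|$ for some $k$ and $c$.

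**(C)** [9] If an integer polynomial of degree at most four is positive on $[-2,2]^N$, its minimum there is at least $2^{-2^P}$. Here $P$ is bounded by a fixed polynomial in $N$ and the bit length of the coefficients.

**(D)** [1] It is $\exists\mathbb R$-complete to decide whether equations of the forms $x=1$, $x+y=z$, $xy=1$ have a common solution with all unknowns in $[\frac12,2]$.

**(E)** [17] For integer polynomials $F$ of degree at most a suitable constant, it is $\exists\forall\mathbb R$-complete to decide whether some $t\in[0,1]^d$ satisfies $F(t,y)>0$ for all $y\in[0,1]^k$.

## Complex P-matrices

Our first theorem puts the question in algebraic form. It adapts the familiar theory of P-functions on Cartesian products [7, §3.5].

**THEOREM 1.** *For $M\in\mathbb C^{p\times p}$ the following are equivalent.*

(i) *(CCP) has exactly one solution for every $q$ and every sector product.*

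(ii) *(CCP) is feasible for every $q$ and every ray product.*

(iii) *(CCP) has at most one solution for every $q$ and every product of sectors $|\arg z_k|\le\beta_k$ with $0<\beta_k<\pi/2$.*

(iv) *$M$ is a complex P-matrix.*

(v) *$M_J+D$ is non-singular for every principal submatrix $M_J$ and every diagonal $D$ with $\operatorname{Re}D\ge0$.*

**Proof.** If $z$ is a witness with support $J$, then $d_k=-(Mz)_k/z_k$, $k\in J$, violates (v). Conversely, a null vector of $M_J+D$, extended by zeros, is a witness. So (iv) and (v) are equivalent. In particular, $M$ is a complex P-matrix if and only if $M^H$ is.

Assume (iv). The difference of two solutions of (CCP) satisfies $h_k\le0$ for all $k$, so solutions are unique. Let $\Pi$ be the nearest-point projection onto $S$, and put $\Phi(u)=M\Pi u+u-\Pi u$. The solutions of $\Phi(u)=-q$ correspond bijectively to those of (CCP), by $z=\Pi u$ and $u=z-(Mz+q)$. Hence $\Phi$ is injective, and its range is open by invariance of domain. It is also proper, being continuous, positively homogeneous and non-zero off the origin. Its range is therefore all of $\mathbb C^p$. This proves (i), which implies (ii) and (iii).

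Suppose now that (iv) fails. Let $v$ be a witness for $M^H$. If $v_k\ne0$, let $S_k$ be the ray through $v_k$. Otherwise choose a ray $S_k$ with $-(M^Hv)_k\in S_k^*$. By (A), the problem with $q=-v$ is infeasible. So (ii) fails.

Finally, let $z$ be a witness for $M$, and put $w=Mz$. After a rotation, no non-zero $w_k$ is real or purely imaginary. For each $k$ we find a sector and two complementary pairs whose difference is $(z_k,w_k)$.

* If $w_k=0$, use two points of any sector that differ by $z_k$, each paired with $0$.
* If $\operatorname{Re}w_k>0$, choose $\beta_k$ so that $w_k$ is an inner normal to an edge of the sector. Take $g$ far out on this edge. Since $z_k\cdot w_k\le0$, the point $g-z_k$ is in the sector. Use $(g,w_k)$ and $(g-z_k,0)$.
* If $\operatorname{Re}w_k<0$, do the same for $(-z_k,-w_k)$ and interchange the two pairs.

This gives complementary pairs $(a,b)$ and $(a+z,b+w)$. Both $a$ and $a+z$ solve (CCP) for $q=b-Ma$. So (iii) fails. ∎

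The *complex structured singular value* $\mu(C)$ is the largest spectral radius of $\Delta C$ over diagonal complex $\Delta$ with $|\Delta_{kk}|\le1$. Equivalently, it is the largest $r$ for which some $x\neq0$ satisfies $|(Cx)_k|\ge r|x_k|$ for all $k$.

Suppose $I+M$ is invertible, as it is for every real P-matrix, and put
$$C_M=(I-M)(I+M)^{-1}.$$
For $x=(I+M)z$ we have $|x_k|^2-|(C_Mx)_k|^2=4h_k(z)$. Therefore

$$\begin{aligned}
&\mu(C_M)<1 \iff M\text{ is a complex P-matrix};\\
&M\text{ has a strict witness}\implies\mu(C_M)>1;\\
&\mu(C_M)>1\implies M\text{ has a witness with some }h_k<0 .
\end{aligned} \tag{3}$$

## Matrices from real equations

By a *system* $\Sigma$ we mean finitely many equations

$$\ell_1(x)\,\ell_2(x)=\ell_3(x) \tag{4}$$

in real unknowns $x_1,\dots,x_N$, where the $\ell_i$ are real affine functions. We require that every real solution lie in $(-1,1)^N$.

The *residual* $R(x)$ is the largest of the numbers $|\ell_1\ell_2-\ell_3|$. The *size* of $\Sigma$ is the largest of $N$, the number of equations, and the moduli of the coefficients.

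**LEMMA 1.** *For each compact semialgebraic $G\subset\mathbb R^k$ there are a system and a positive integer $\nu$ such that $x\mapsto\nu(x_1,\dots,x_k)$ maps the solution set onto $G$. If $G$ is algebraic, this map can be made a homeomorphism.*

*If $G\subset[-2,2]^k$ is given by simultaneous equations and weak inequalities of bounded degree with integer coefficients, then such a system with integer coefficients can be found in polynomial time.*

**Proof.** Decompose $G$ as in (B). Replace each inequality $g\ge0$ by $g=y^2$, with a new unknown $y$. On each piece set the new unknowns of the other pieces equal to zero. The union of the resulting sets is a compact algebraic set that projects onto $G$. Omit these steps if $G$ is already algebraic.

Introduce an unknown for each monomial up to the degree of the defining equations, related to lower monomials by equations (4). The defining equations then become affine, and are of the form (4) with $\ell_1=\ell_2=0$. The solution set is bounded, so it remains to divide all unknowns by a large integer $\nu$. In the last case of the lemma there is only one piece, and each step takes polynomial time. ∎

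Fix a system $\Sigma$. For $1\le j\le 2N$, let $j'$ be the index in the same range with $|j-j'|=N$. Write a vector $u\in\mathbb C^{4N+2}$ as

$$u=(e,\ f,\ X_1+f,\dots,X_{2N}+f,\ Y_1+e,\dots,Y_{2N}+e). \tag{5}$$

This defines $e,f,X_j,Y_j$ as linear forms in $u$ with real coefficients. For $\ell(x)=c_0+\sum c_jx_j$ put
$$\ell(X)=c_0e+\sum c_jX_j,\qquad \ell(Y)=c_0f+\sum c_jY_j .$$

Consider the following pairs $(a,b)$ of linear forms, for $1\le j\le 2N$ and for each equation (4):

$$(e,\ f),\qquad (e+f,\ e-f); \tag{6}$$

$$(f,\ X_j),\qquad (e,\ Y_j),\qquad (e-f,\ X_j+Y_j); \tag{7}$$

$$(X_j+2e,\ Y_{j'}),\qquad (X_j+Y_{j'}+e+f,\ \ X_j+Y_{j'}-e-f); \tag{8}$$

$$(\ell_1(X)+f,\ \ \ell_2(X)-\ell_3(Y)); \tag{9}$$

$$(e+f,\ 0),\qquad (e+(X_j+f),\ 0),\qquad (f+(Y_j+e),\ 0). \tag{10}$$

Let $x$ solve $\Sigma$. Extend it by $x_{j'}=\pm\sqrt{2-x_j^2}$ for $j\le N$, with any choice of signs. Define $u(x)$ by

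$$e=1,\qquad f=i,\qquad X_j=x_j,\qquad Y_j=ix_j .$$

Direct substitution gives $a\cdot b=0$ for every pair. Moreover, no coordinate of $u(x)$ and no first member $a$ vanishes. For the second pair in (8), this holds because one of $x_j,x_{j'}$ lies in $(-1,1)$.

The next lemma is an approximate converse.

**LEMMA 2.** *There is $\kappa\ge1$, bounded by a fixed polynomial in the size of $\Sigma$, with the following property. Suppose that $u\ne0$, that $0\le\rho\le|u|/\kappa$, and that every pair satisfies*

$$|a\cdot b|\le\rho\,(|a|+|b|). \tag{11}$$

*Then $e\ne0$. Divide $u$ by $e$ and $\rho$ by $|e|$, and conjugate $u$ if necessary. Then the numbers $x_j=\operatorname{Re}X_j$ lie in $[-2,2]$, and each of*

$$|f-i|,\quad |X_j-x_j|,\quad |Y_j-ix_j|,\quad |x_j^2+x_{j'}^2-2|,\quad R(x)$$

*is at most $\kappa\rho$.*

**Proof.** All implied constants below are polynomial in the size of $\Sigma$. First take $|u|=1$, so that $a\cdot b=O(\rho)$ for every pair.

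By (6), $e\cdot f=O(\rho)$ and $|f|^2=|e|^2+O(\rho)$. By (7) and the first pair in (8), $X_j\cdot Y_{j'}=O(\rho)$. The second pair in (8) then gives

$$|X_j|^2+|Y_{j'}|^2=2|e|^2+O(\rho). \tag{12}$$

Hence $1=|u|^2=O(|e|^2+\rho)$. For $\kappa$ large enough it follows that $1/|e|=O(1)$, so these estimates survive the normalization $e=1$.

Now $f=\pm i+O(\rho)$, and after conjugation the sign is positive. From (7),
$$\operatorname{Im}X_j=O(\rho),\qquad \operatorname{Re}Y_j=O(\rho),\qquad \operatorname{Im}Y_j=x_j+O(\rho).$$
Substituting in (12) and (9) gives the remaining assertions. ∎

Let $A$ and $B$ be the real matrices whose rows are the first and second members of the pairs. Define

$$M(\Sigma)=\begin{pmatrix}2A^TA&-(A+B)^T&-(A-B)^T\\ -A+B&I&0\\ -A-B&0&I\end{pmatrix}. \tag{13}$$

This matrix is affine in $B$, and transposing it replaces $B$ by $-B$.

Write $z=(u,\ Au+r^+,\ Au+r^-)$ and $\rho^2=|r^+|^2+|r^-|^2$. Then

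$$M(\Sigma)z=\bigl(-(A+B)^Tr^+-(A-B)^Tr^-,\ \ r^++Bu,\ \ r^--Bu\bigr), \tag{14}$$

and expansion gives

$$\sum_kh_k(z)=\rho^2 . \tag{15}$$

The two coordinates belonging to the pair $(a,b)$ in row $c$ have

$$h_c^\pm=(a+r_c^\pm)\cdot(r_c^\pm\pm b). \tag{16}$$

If both are non-positive, then (11) holds for that pair.

Put $z(x)=(u(x),Au(x),Au(x))$.

**LEMMA 3.** *$M(\Sigma)$ is a positive semi-definite real P-matrix. Its witnesses, and those of its transpose, are exactly the non-zero complex multiples of the vectors $z(x)$ and $\overline{z(x)}$, where $x$ is an extended solution of $\Sigma$. No coordinate of a witness is zero.*

**Proof.** Semi-definiteness follows from (15). So does the fact that a witness has $\rho=0$. Lemma 2 then shows that every witness has the stated form. Conversely, (14) and (16) give $h_k=0$ for all $k$ at these vectors. None of them is real, since $f/e=\pm i$. The same argument applies with $-B$ in place of $B$. ∎

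The witnesses in Lemma 3 are never strict. We now perturb the matrix to obtain strict ones. The danger is that a perturbation also turns approximate solutions of $\Sigma$ into witnesses. We avoid this by letting it act only on a coordinate that is forced to be extremely small.

Given $L\ge1$, let $\Sigma_L$ be $\Sigma$ with further unknowns $s_0,\dots,s_L$ and equations

$$4s_0=x_1,\qquad s_j^2=s_{j+1}\quad(0\le j<L). \tag{17}$$

Let $X_*$ be the form $X_j$ belonging to $s_L$. Adjoin the pair $(X_*,0)$ to the pairs of $\Sigma_L$ and form the matrix (13). Let $k_0$ be the "$+$" coordinate of the new pair. Subtract $\varepsilon$ from the diagonal entry in position $k_0$, and call the result $M(\Sigma,L,\varepsilon)$.

**LEMMA 4.** *Let $\kappa$ be the constant of Lemma 2 for $\Sigma_L$. Let $0<\varepsilon\le(400\kappa)^{-2}$ and $M=M(\Sigma,L,\varepsilon)$.*

(a) *$M$ is a real P-matrix.*

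(b) *Suppose that*

$$(0.3\,|x_1|)^{2^L}\le R(x)\qquad\text{for all }x\in[-2,2]^N, \tag{18}$$

*where $R$ is the residual of $\Sigma$. If $M$ has a witness $z$, then $\Sigma$ has a solution and $h_k(z)=0$ for all $k$.*

(c) *If $\Sigma$ has a solution, then $M$ has a witness. If it has a solution with $x_1\neq0$, then both $M$ and $M^T$ have strict witnesses.*

**Proof.** Let $z$ be a witness. In place of (15) we have $\sum h_k=\rho^2-\varepsilon|z_{k_0}|^2$. Hence $\rho\le\sqrt\varepsilon\,(|X_*|+\rho)$, and so

$$\rho\le2\sqrt\varepsilon\,|X_*|\le4\sqrt\varepsilon\,|u| .$$

In particular $u\ne0$. Formula (16) is unchanged for the pairs of $\Sigma_L$, so Lemma 2 applies. Normalize as in that lemma. Let $(x,s)$ be the approximate solution it provides, and put $\sigma=|s_L|\le2$.

Then $\rho\le2\sqrt\varepsilon\,(\sigma+\kappa\rho)$, whence $\rho\le4\sqrt\varepsilon\,\sigma$ and

$$\kappa\rho\le\sigma/100 . \tag{19}$$

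Thus $|f-i|\le0.02$, so the original witness was not real. This proves (a).

We next show that

$$\sigma\le(0.3\,|x_1|)^{2^L}. \tag{20}$$

We may assume $\sigma>0$. By (17) and (19),
$$|s_0|\le\tfrac14|x_1|+\tfrac{\sigma}{100},\qquad |s_{j+1}|\le s_j^2+\tfrac{\sigma}{100}.$$
By induction, all $|s_j|\le0.6$. If some $|s_j|\le\sigma/2$, then $|s_{j+1}|\le0.31\sigma$, and continuing gives $\sigma\le\sigma/2$, which is false. So $\sigma<2|s_j|$ for every $j$.

With $\theta=50/49$ we obtain $|s_0|\le\theta|x_1|/4$ and $|s_{j+1}|\le\theta s_j^2$. Therefore $\theta\sigma\le(\theta^2|x_1|/4)^{2^L}$, which gives (20).

Under (18), inequalities (19) and (20) yield $\sigma\le R(x)\le\sigma/100$. So $\sigma=0$, $R(x)=0$, $\rho=0$ and $X_*=0$. Then $\sum h_k=0$, and (b) follows.

For (c), take an extended solution $x$ of $\Sigma_L$ and the vector $z(x)$. It has $h_k=0$ for $k\ne k_0$ and $h_{k_0}=-\varepsilon s_L^2$, so it is a witness.

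Suppose that $x_1\ne0$, so that $s_L\neq0$. To get a strict witness, it suffices to find a direction in which every $h_k$ with $k\ne k_0$ has negative derivative at $z(x)$. If there is none, Gordan's theorem gives numbers $\lambda_k\ge0$, not all zero, such that
$$\lambda_{k_0}=0,\qquad \sum_k\lambda_k\,dh_k=0\ \text{ at }z(x).$$

Let $\Lambda$ be the diagonal matrix of the $\lambda_k$ that belong to the coordinates of $u$. Differentiating with respect to $r_c^\pm$, and using (14) and (16), we find

$$\bigl((A\pm B)\Lambda u\bigr)_c=\lambda_c^\pm\,\bigl((A\pm B)u\bigr)_c\qquad\text{for every row }c. \tag{21}$$

Each pair in (10) has the form $(u_j+u_k,0)$, where $u_j$ and $u_k$ are linearly independent over $\mathbb R$ at $u(x)$. For such a pair, (21) forces $\lambda_j=\lambda_k$. These pairs connect all coordinates of $u$, so $\Lambda=\lambda I$ for a single number $\lambda$.

In every row $a\pm b\ne0$, because $a\ne0$ and $a\cdot b=0$. So (21) gives $\lambda_c^\pm=\lambda$ for all $c$. Thus all the $\lambda_k$ equal $\lambda_{k_0}=0$, a contradiction. Replacing $B$ by $-B$ gives the result for $M^T$. ∎

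## Universality of the solvability condition

**THEOREM 2.** *Let $\varphi$ be a continuous semialgebraic function on $[-1,1]^d$. There is a family $M(t)$ of real P-matrices, affine in $t\in[-1,1]^d$, with these properties.*

* *If $\varphi(t)<0$, then (CCP) has exactly one solution for every $q$ and every sector product.*
* *If $\varphi(t)\ge0$, then (CCP) is infeasible for some ray product and some $q$. If $\varphi(t)>0$, this holds for a non-empty open set of ray products.*

*Moreover,*

$$\operatorname{sign}\bigl(\mu(C_{M(t)})-1\bigr)=\operatorname{sign}\varphi(t). \tag{22}$$

**Proof.** Apply Lemma 1 to
$$G=\{(s,t):t\in[-1,1]^d,\ s=\varphi(t)\ge0\}.$$
Let $\Sigma^t$ be the resulting system together with the equations $0=\nu x_{j+1}-t_j$, $1\le j\le d$. It has a solution exactly when $\varphi(t)\ge0$, and every solution has $\nu x_1=\varphi(t)$. The parameter $t$ occurs only in the functions $\ell_3$, and hence only in $B$.

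Let $R_t$ be the residual of $\Sigma^t$. On the compact set $[-2,2]^N\times\{\varphi\le0\}$, the function $x_1$ vanishes wherever $R_t(x)$ does. By (B), $|x_1|^k\le cR_t(x)$ there, for some $k$ and $c$. Since $0.3|x_1|\le0.6$, one sufficiently large $L$ makes (18) hold for all $t$ with $\varphi(t)\le0$.

The size of $\Sigma^t$ is bounded on the cube, so one $\varepsilon$ serves in Lemma 4 for all $t$. Put $M(t)=M(\Sigma^t,L,\varepsilon)$. By Lemma 4:

* if $\varphi(t)<0$, there is no witness;
* if $\varphi(t)=0$, there are witnesses, and all $h_k$ vanish at each of them;
* if $\varphi(t)>0$, both $M(t)$ and $M(t)^T$ have strict witnesses.

Now (3) gives (22), and Theorem 1 gives the statements about solvability. Strict witnesses of $M(t)^T$ form an open set and have no zero coordinate. So the ray products through them form an open set, and (A) applies to each. ∎

Taking $\varphi$ to be minus the distance from a non-empty compact semialgebraic subset of the cube, we obtain that subset as the set of failures.

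**COROLLARY.** *For all large $p$, the complex P-matrices of order $p$ cannot be described by finitely many simultaneous polynomial inequalities, strict or weak, in the real and imaginary parts of the entries. This remains so if only real matrices are considered.*

**Proof.** Apply Theorem 2 with $\varphi=\min(t_1,t_2)$, and adjoin an identity block to reach order $p$. A description of the stated kind gives finitely many conditions $g(t)>0$ or $g(t)\ge0$ that hold together, in the square, exactly when $\min(t_1,t_2)<0$. Conditions with $g\equiv0$ must be weak and may be dropped.

In each remaining $g$, choose the term $ct_1^\alpha t_2^\beta$ with least $\beta$, and then with least $\alpha$. For large $k$ and small $\delta>0$, this term determines the sign of $g$ at the four points $(\pm\delta,\pm\delta^k)$. The product of the four signs is positive, and three of them are positive. So every condition holds at $(\delta,\delta^k)$, a contradiction. ∎

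The next theorem concerns matrices to which Mond's semi-definite theorem applies.

**THEOREM 3.** *Let $V$ be a compact real algebraic set. There is a positive semi-definite real P-matrix $M$ with the following property. The set of ray products for which (CCP) is unsolvable for some $q$ is homeomorphic to a disjoint union of $2^{N+1}$ copies of $V\times\mathbb T$, for some $N$. Here $\mathbb T$ is the circle.*

**Proof.** Choose $\Sigma$ by Lemma 1, with solution set homeomorphic to $V$, and put $M=M(\Sigma)$. By (A), a ray product $S$ belongs to the set in question exactly when some non-zero $v\in S$ satisfies $-M^Tv\in S^*$.

Such a $v$ is a witness for $M^T$. By Lemma 3 it has no zero coordinate, so $S$ is the ray product through $v$. Conversely, the ray product through any witness for $M^T$ qualifies.

Up to positive multiples, the witnesses are parametrized by a phase, an orientation $f/e=\pm i$, a solution of $\Sigma$, and the $N$ signs in its extension. The rays through $e$ and $f$ determine the phase and the orientation. The ray through $X_j+f$ then determines $x_j$. So the parameters map continuously and injectively onto the set in question. By compactness this map is a homeomorphism. ∎

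**THEOREM 4.**

(a) *It is $\forall\mathbb R$-complete to decide whether (CCP) is solvable for every $q$ and every sector product. This holds even for integer matrices that are positive semi-definite and have positive principal minors.*

(b) *Among integer matrices with positive principal minors, it is $\forall\mathbb R$-hard to distinguish complex P-matrices from matrices with a strict witness.*

(c) *It is $\forall\mathbb R$-hard to decide whether an integer matrix has the property that, on every sector product, feasibility implies solvability.*

(d) *Given integer matrices $M_0,\dots,M_d$, it is $\exists\forall\mathbb R$-complete to decide whether $M_0+\sum t_jM_j$ has the property in* (a) *for some $t\in[0,1]^d$.*

**Proof.** By Theorem 1, the property in (a) says that there is no witness. This gives membership in the classes named in (a) and (d).

(a) Let $G$ be the solution set of an instance of (D), and let $\Sigma$ be given by Lemma 1. By Lemma 3, $M(\Sigma)$ is a complex P-matrix exactly when $G$ is empty.

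(b) Use the same $\Sigma$. Each of its solutions has $x_1\ne0$. If it has no solution, apply (C) to $\sum(\ell_1\ell_2-\ell_3)^2$. This gives $R(x)\ge0.6^{2^L}$ on $[-2,2]^N$, and hence (18), for an $L$ fixed in advance and polynomial in the input length.

Choose an admissible $\varepsilon$ whose reciprocal is an integer of polynomial bit length. By Lemma 4, the integer matrix $\varepsilon^{-1}M(\Sigma,L,\varepsilon)$ is a real P-matrix. It has no witness if $G$ is empty, and it has a strict witness otherwise.

(c) Given $M$, put
$$\widetilde M=\begin{pmatrix}M&I\\0&I\end{pmatrix}.$$
If $M$ is a complex P-matrix, then so is $\widetilde M$, and all its problems over sector products are solvable.

Otherwise, the proof of Theorem 1 gives a ray product $S$ and $v\in S$ such that the problem for $M$, $-v$ and $S$ is infeasible. Consider $\widetilde M$ with the vector $(-v,0)$ and the cone $S\times S$. The point $(0,v)$ is feasible. Any solution $(z,y)$ would have $|y|^2=0$ by complementarity, and then $Mz-v\in S^*$, which is impossible. So (c) follows from (a).

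(d) Given $F$ as in (E), apply Lemma 1 to $\{(t,y)\in[0,1]^{d+k}:F(t,y)\le0\}$. Adjoin the equations $0=\nu x_j-t_j$, $j\le d$, to obtain $\Sigma^t$. The matrix $M(\Sigma^t)$ is affine in $t$, with integer coefficients. By Lemma 3, for $t\in[0,1]^d$ it is a complex P-matrix exactly when $F(t,y)>0$ for all $y\in[0,1]^k$. ∎

## Perturbations of rank one

If $M$ and $E$ are real and $E$ has rank one, every minor of $M+tE$ is affine in $t$. So the real P-matrices on such a line form an interval. In complex space, with complex matrices allowed, the corresponding set can have almost any shape.

**THEOREM 5.** *Let $K$ be a compact connected subset of the extended plane, with $\infty\in K$ and $0\notin K$, and let $\delta>0$. There are a Hermitian positive definite matrix $G$ and a matrix $E$ of rank at most one such that*

$$\{t\in\mathbb C: G+tE\text{ is not a complex P-matrix}\}\cup\{\infty\} \tag{23}$$

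*is within Hausdorff distance $\delta$ of $K$ in the chordal metric.*

**Proof.** We take $Ez=\lambda(z)b$, where $b$ is a vector and $\lambda$ is a linear functional. Put

$$Z=\{z:\ z_k\cdot w_k\ge0\text{ for all }k\},\qquad\text{where } w=b-Gz .$$

A witness for $G+tE$ has $t\lambda(z)\neq0$, since $G$ is positive definite. So it can be scaled to have $t\lambda(z)=-1$, and it then lies in $Z$. Conversely, each $z\in Z$ with $\lambda(z)\ne0$ is a witness for $t=-1/\lambda(z)$. Since $0\in Z$, the set (23) equals $-1/\lambda(Z)$.

It therefore suffices to make $\lambda(Z)$ approximate $K'=-1/K$, which is a compact connected subset of $\mathbb C$ containing $0$.

The set $Z$ is connected. Indeed, $z\in Z$ exactly when $z-w=\Delta(z+w)$ for some diagonal $\Delta$ with all $|\Delta_{kk}|\le1$. For $b=0$ this linear equation has only the zero solution, because $G$ is positive definite. So it has one solution for each $\Delta$, and $Z$ is a continuous image of the closed polydisc. It contains $0$ and $G^{-1}b$.

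Fix $\eta>0$. Choose points $c_0,\dots,c_{n+1}$ of $K'$, with $n\ge1$ and $c_{n+1}=0$, that are $\eta$-dense in $K'$ and satisfy $|c_j-c_{j+1}|<\eta$.

Let $p=3n$ and $\omega=e^{2\pi i/p}$. Define a function on the integers modulo $p$ by

$$l(j)=2j\quad(0\le j\le n),\qquad l(j)=3n-j\quad(n\le j\le3n).$$

Thus $l$ rises in steps of two and falls in steps of one. Put $\beta_j=1$ for $0\le j\le n$, and $\beta_j=0$ for the other residues.

Let $v_j=p^{-1/2}(\omega^{jk})_k$ be the Fourier basis. For a large number $T$ define
$$Gv_j=T^{2l(j)}v_j,\qquad b=\sum_jT^{l(j)}\beta_jv_j .$$
Write $z=\sum T^{-l(j)}x_jv_j$. Then $w=\sum T^{l(j)}y_jv_j$, where $y=\beta-x$. Set

$$P_s=\sum_k\omega^{-sk}\,\bar z_kw_k=\sum_jT^{\,l(j+s)-l(j)}\,\bar x_jy_{j+s}.$$

For $z\in Z$, the numbers $z_k\cdot w_k$ are non-negative and have sum $\operatorname{Re}P_0$. Hence

$$|P_s+\overline{P_{-s}}|\le2\operatorname{Re}P_0=2\operatorname{Re}x^H(\beta-x). \tag{24}$$

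In particular $|x|\le|\beta|$, uniformly in $T$.

Let $1\le s\le n$. The difference $l(j+s)-l(j)$ equals $2s$ when $0\le j\le n-s$, and is smaller for all other residues. Also $l(j-s)-l(j)\le s$ for every $j$. Divide (24) by $T^{2s}$ and let $T\to\infty$. Every limit point of the vectors $x$ then satisfies

$$\sum_{j=0}^{n-s}\bar x_jy_{j+s}=0\qquad(1\le s\le n). \tag{25}$$

For such a limit point, consider only the indices $0,\dots,n$. Suppose that the first index with $x_j\ne0$ came strictly before the last index with $y_j\neq0$. Taking $s$ to be their difference would leave exactly one non-zero term in (25), which is impossible. So there is an index $m$ with $x_j=0$ for $j<m$ and $x_j=1$ for $m<j\le n$.

The indices beyond $n$ contribute $-|x_j|^2$ to $\operatorname{Re}P_0\ge0$. Hence $x_m\cdot(1-x_m)\ge0$. Thus $(x_0,\dots,x_n)$ lies in one of the discs

$$D_m=\{(0,\dots,0,\zeta,1,\dots,1):\ |\zeta-\tfrac12|\le\tfrac12\},\qquad 0\le m\le n,$$

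with $\zeta$ in position $m$.

So, for large $T$, the image of $Z$ in these coordinates lies as close as we please to $\bigcup D_m$. This image is connected and contains $(0,\dots,0)$ and $(1,\dots,1)$. For each $m$ it therefore contains a point with $\operatorname{Re}x_m=\frac12$. Such a point must be close to $D_m$, since $x_m$ is $0$ or $1$ on the other discs.

Finally put
$$\lambda(z)=\sum_{j=0}^n(c_j-c_{j+1})x_j .$$
On $D_m$ this takes the values $c_{m+1}+\zeta(c_m-c_{m+1})$, which are within $\eta$ of both $c_m$ and $c_{m+1}$. For large $T$, the set $\lambda(Z)$ is therefore within Hausdorff distance $3\eta$ of $K'$. Taking $\eta$ small completes the proof. ∎

## Special cases

If $M$ is positive definite, it has no witness, and Theorem 1 gives Mond's existence theorem [13, Theorem 6] for sector products. If all vectors and matrices are real and the cones lie in $\mathbb R$, the analogous condition is that of Samelson, Thrall and Wesler [15].

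For $p=2$, condition (v) of Theorem 1 is Llewellyn's criterion [10] for a two-port to be stable under all passive terminations:

$$\operatorname{Re}m_{11}>0,\qquad 2\operatorname{Re}m_{11}\operatorname{Re}m_{22}>|m_{12}m_{21}|+\operatorname{Re}(m_{12}m_{21}).$$

This can be written as three polynomial inequalities. The Corollary shows that no criterion of that form exists for large $p$.

By (3) and Theorem 4(b), the questions "is $\mu(C)\ge1$?" and "is $\mu(C)>1$?" are both $\exists\mathbb R$-complete. This holds for real rational $C$ and independent complex scalar perturbations, and it sharpens the theorem of Toker and Özbay [18].

If the perturbations are real scalars instead, the first question asks whether $\det(I-\Delta C)$ vanishes for some $\Delta$ with diagonal entries in $[-1,1]$. That happens exactly when $\det(I-\Delta C)\le0$ for some diagonal $\Delta$ with entries $\pm1$, so the question lies in NP. Unless $\mathrm{NP}=\exists\mathbb R$, the complex problem is therefore strictly harder than the real one.

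For a real P-matrix $M$, the polynomial $\det(M+\operatorname{diag}(d_1,\dots,d_p))$ is multi-affine and has positive coefficients. It has the half-plane property of [4] if it does not vanish when all $\operatorname{Re}d_k>0$. A strict witness gives such a zero, whereas a complex P-matrix has none. So Theorem 4(b) also shows that deciding the half-plane property of this polynomial, given $M$, is $\forall\mathbb R$-complete.

## References

[1] M. Abrahamsen, A. Adamaszek and T. Miltzow, "The art gallery problem is $\exists\mathbb R$-complete", *J. ACM* **69** (2022), Article 4.

[2] J. Bochnak, M. Coste and M.-F. Roy, *Real algebraic geometry* (Springer, Berlin, 1998).

[3] R.D. Braatz, P.M. Young, J.C. Doyle and M. Morari, "Computational complexity of $\mu$ calculation", *IEEE Trans. Automat. Control* **39** (1994), 1000–1002.

[4] Y.-B. Choe, J.G. Oxley, A.D. Sokal and D.G. Wagner, "Homogeneous multivariate polynomials with the half-plane property", *Adv. in Appl. Math.* **32** (2004), 88–187.

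[5] G.E. Coxson, "The P-matrix problem is co-NP-complete", *Math. Programming* **64** (1994), 173–178.

[6] J. Doyle, "Analysis of feedback systems with structured uncertainties", *IEE Proc. D* **129** (1982), 242–250.

[7] F. Facchinei and J.-S. Pang, *Finite-dimensional variational inequalities and complementarity problems* (Springer, New York, 2003).

[8] M. Fiedler and V. Pták, "On matrices with non-positive off-diagonal elements and positive principal minors", *Czechoslovak Math. J.* **12** (1962), 382–400.

[9] G. Jeronimo, D. Perrucci and E. Tsigaridas, "On the minimum of a polynomial function on a basic closed semialgebraic set and applications", *SIAM J. Optim.* **23** (2013), 241–255.

[10] F.B. Llewellyn, "Some fundamental properties of transmission systems", *Proc. IRE* **40** (1952), 271–283.

[11] C.J. McCallum, Jr, "Existence theory for the complex linear complementarity problem", *J. Math. Anal. Appl.* **40** (1972), 738–762.

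[12] N.E. Mnëv, "The universality theorems on the classification problem of configuration varieties and convex polytopes varieties", *Topology and geometry: Rohlin Seminar*, Lecture Notes in Math. **1346** (Springer, Berlin, 1988), 527–543.

[13] B. Mond, "On the complex complementarity problem", *Bull. Austral. Math. Soc.* **9** (1973), 249–257.

[14] V. Noferini and F. Poloni, "Matrix nearness problems revisited", arXiv:2610.40313 (2026).

[15] H. Samelson, R.M. Thrall and O. Wesler, "A partition theorem for Euclidean $n$-space", *Proc. Amer. Math. Soc.* **9** (1958), 805–807.

[16] M. Schaefer and D. Štefankovič, "Fixed points, Nash equilibria, and the existential theory of the reals", *Theory Comput. Syst.* **60** (2017), 172–193.

[17] M. Schaefer and D. Štefankovič, "Beyond the existential theory of the reals", *Theory Comput. Syst.* **68** (2024), 195–226.

[18] O. Toker and H. Özbay, "On the complexity of purely complex $\mu$ computation and related problems in multidimensional systems", *IEEE Trans. Automat. Control* **43** (1998), 409–414.

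[19] S. Treil, "The gap between complex structured singular value $\mu$ and its upper bound is infinite", preprint.
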